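\documentclass{llncs}
\usepackage{amsmath, amsfonts, amssymb}

\newcommand{\turn}{\mathbf{turn}}
\newcommand{\dm}[1]{\langle #1 \rangle}
\newcommand{\bk}[1]{\langle \overline{#1} \rangle}
\newcommand{\once}{\Diamond^{-}}
\newcommand{\ens}{\rightsquigarrow}
\newcommand{\RSLh}{\ensuremath{\mathrm{RSL}^{h}}}
\newcommand{\Cl}{\mathit{Cl}}

\begin{document}

\title{The Exact Complexity of Reasoning about Strategy Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

A plan for playing a game is useful only if its owner can tell whether it works. She may have to ask this more than once, since a plan that was safe at the start can become unsafe when one of her moves is taken away. How much computation does the answer require?

For example, compare the centipede game with chess. The first is handed to us as a tree, drawn in full. The second is handed to us as a short list of rules, and its tree is far too large to draw. A player with limited resources faces very different tasks in the two cases, and a complexity analysis should tell them apart.

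Ba\c{s}kent \cite{bas} introduced \emph{restricted strategy logic} (RSL) to describe the loss of a move. It extends a version of the \emph{strategy logic} (SL) of Ramanujam and Simon \cite{ram0}. He placed model checking for both logics in PSPACE, proposed an axiomatization of RSL, and left decidability open. A translation into dynamic logic lowers the bound to polynomial time for explicitly given finite games (see Section~\ref{RL}), so polynomial time is the bound to beat.

In this paper, we determine the complexity exactly. Our main result is that model checking for SL and RSL is \emph{complete for ALOGTIME}, that is, for uniform $\mathrm{NC}^1$, on finite game trees written with nested brackets. Checking a restricted strategy is thus no harder than evaluating a Boolean formula. The problem is L-complete for trees given by their edges, and NL-complete for unfoldings of finite graphs. It becomes PSPACE-complete when the graph is given succinctly by a circuit. Even on such succinct games, the PSPACE bound holds for a much richer logic, with arbitrary nesting and reference to the history of play, and we classify that logic in all four settings as well.

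We also show that satisfiability is EXPTIME-complete for all of these logics, and give sound and complete axiomatizations, both for arbitrary and for finite game trees. This requires replacing the restriction axiom of \cite{bas}, which is not sound. Throughout, the set of moves is finite, and the lower bounds use two moves.

Section~\ref{SL} recalls SL. Section~\ref{RSL} defines RSL and its extensions, works through an example, and states the results. Section~\ref{RL} compares them with earlier work. The proofs are in the Appendix.

\section{Strategy logic}\label{SL}

We use SL as presented in \cite{bas}. There are two players, $1$ and $2$, and $-i$ is the opponent of $i$. The set $\Sigma$ of moves is finite and non-empty. Player $i$ has a countably infinite set $P^i$ of observables, and $P = P^1 \cup P^2$. Since a move leads to at most one state, we identify a state with the sequence of moves that reaches it. So a \emph{model} is a triple $M = (S, \lambda, V)$, where $S \subseteq \Sigma^*$ is non-empty and closed under prefixes, $\lambda : S \to \{1,2\}$ gives the owner of each state, and $V : S \to 2^P$. The root is the empty word $\varepsilon$. The tree $S$ may be infinite.

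The set $BF(X)$ of basic formulas is generated from $\top$ and $X$ by $\neg$, $\wedge$ and $\dm{a}$ for $a \in \Sigma$. The specifications of player $i$ and the formulas of SL are
\begin{align*}
\sigma &::= [\psi \to a]^i ~|~ \sigma + \sigma ~|~ \sigma \cdot \sigma,\\
\varphi &::= \top ~|~ p ~|~ \turn_1 ~|~ \neg \varphi ~|~ \varphi \wedge \varphi ~|~ \dm{a}\varphi ~|~ (\sigma)_i : a ~|~ \sigma \ens_i \psi,
\end{align*}
where $p \in P$ and $\psi \in BF(P^i)$. We call $\psi$ a \emph{guard} in the first line and a \emph{goal} in the second. Formulas of the last two kinds are \emph{strategic}. We put $\turn_2 := \neg\turn_1$ and $[a]\varphi := \neg\dm{a}\neg\varphi$, and use the usual Boolean abbreviations.

A specification $\sigma$ enables a set $\sigma(s)$ of moves at each state $s$:
$$[\psi \to a]^i(s) = \begin{cases}
\{a\} & \text{if } \lambda(s) = i,\ M,s \models \psi \text{ and } sa \in S,\\
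\emptyset & \text{if } \lambda(s) = i,\ M,s \models \psi \text{ and } sa \notin S,\\
\Sigma & \text{otherwise,}
\end{cases}$$
with $(\sigma + \sigma')(s) = \sigma(s) \cup \sigma'(s)$ and $(\sigma \cdot \sigma')(s) = \sigma(s) \cap \sigma'(s)$. At $s$, the formula $\turn_1$ holds iff $\lambda(s) = 1$, the formula $\dm{a}\varphi$ holds iff $sa \in S$ and $M, sa \models \varphi$, and $(\sigma)_i : a$ holds iff $a \in \sigma(s)$.

The letter $\delta$ always denotes a formula $\sigma \ens_i \psi$, which says that $i$ ensures $\psi$ by following $\sigma$. For such a formula, put
$$\theta_\delta := \psi \wedge \Big(\turn_i \to \bigvee_{a \in \Sigma} \big(\dm{a}\top \wedge (\sigma)_i : a\big)\Big),
\qquad \gamma_{\delta,a} := \turn_i \to (\sigma)_i : a .$$
An edge $(t, ta)$ of the tree is a \emph{$\delta$-edge} if $M, t \models \gamma_{\delta,a}$. Then $M, s \models \delta$ iff $\theta_\delta$ holds at every state reachable from $s$ by zero or more $\delta$-edges.

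A formula is \emph{satisfiable} if it holds at some state of some model, and \emph{valid} if its negation is not satisfiable.

\section{Restricted strategy logic and its extensions}\label{RSL}

\subsection{Basics}

RSL adds to SL the specifications $\sigma!a$, with $(\sigma!a)(s) = \sigma(s) - \{a\}$ \cite{bas}. To find out how far our bounds reach, we also consider \emph{RSL with histories}, written \RSLh. It extends RSL in three ways, of which the last two come from \cite{ram0}.
\begin{enumerate}
\item Guards and goals may be arbitrary formulas.
\item There are past operators. The formula $\bk{a}\varphi$ holds at $s$ iff $s = ta$ and $M,t \models \varphi$. The formula $\once\varphi$ holds at $s$ iff $\varphi$ holds at some prefix of $s$, possibly $s$ itself.
\item If $\pi$ is a specification of $-i$ and $\sigma$ is one of $i$, then the \emph{response} $\pi \Rightarrow \sigma$ is a specification of $i$. We put $(\pi \Rightarrow \sigma)(s) = \sigma(s)$ if $b \in \pi(t)$ for every prefix $tb$ of $s$ with $\lambda(t) = -i$, and $(\pi \Rightarrow \sigma)(s) = \Sigma$ otherwise.
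\end{enumerate}
For $d \geq 1$, let $\mathrm{RSL}_d$ be the fragment without past operators and responses in which strategic formulas are nested at most $d$ deep. Thus
$$\mathrm{SL} \subseteq \mathrm{RSL} \subseteq \mathrm{RSL}_1 \subseteq \mathrm{RSL}_2 \subseteq \dots \subseteq \RSLh .$$

Every formula $\xi$ that is strategic or begins with $\once$ has an \emph{unfolding} $u(\xi)$:
\begin{align*}
u(([\psi \to a]^i)_i : a) &= (\turn_i \wedge \psi) \to \dm{a}\top\\
u(([\psi \to a]^i)_i : c) &= (\turn_i \wedge \psi) \to \bot \qquad (c \neq a)\\
u((\sigma + \sigma')_i : c) &= (\sigma)_i : c \;\vee\; (\sigma')_i : c\\
u((\sigma \cdot \sigma')_i : c) &= (\sigma)_i : c \;\wedge\; (\sigma')_i : c\\
u((\sigma!a)_i : a) &= \bot\\
u((\sigma!a)_i : c) &= (\sigma)_i : c \qquad (c \neq a)\\
u((\pi \Rightarrow \sigma)_i : c) &= (\sigma)_i : c \;\vee\; \once \textstyle\bigvee_{b} \bk{b}\big(\turn_{-i} \wedge \neg((\pi)_{-i} : b)\big)\\
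u(\delta) &= \theta_\delta \wedge \textstyle\bigwedge_{a} (\gamma_{\delta,a} \to [a]\delta)\\
u(\once\chi) &= \chi \vee \textstyle\bigvee_{a} \bk{a}\once\chi
\end{align*}

\begin{proposition}\label{unfold}
Each equivalence $\xi \leftrightarrow u(\xi)$ is valid.
\end{proposition}

The \emph{ingredients} of a formula are those from which its truth values are computed. The ingredient of $\neg\chi$, $\dm{a}\chi$, $\bk{a}\chi$ and $\once\chi$ is $\chi$. The ingredients of a conjunction are its conjuncts. The ingredient of $(\sigma)_i : c$ is its unfolding, and those of $\delta$ are $\theta_\delta$ and the formulas $\gamma_{\delta,a}$.

Let $\Cl(\varphi)$ be the least set that is closed under ingredients and unfoldings and contains $\varphi$, every $\dm{a}\top$ and, when we work in \RSLh, every $\bk{a}\top$. Note that it stays within whichever of our languages we work in.

\begin{proposition}\label{closure}
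The set $\Cl(\varphi)$ can be computed in time polynomial in $|\varphi| + |\Sigma|$, and listed so that every formula comes after its ingredients.
\end{proposition}

\subsection{A Case Study: The Centipede Game Revisited}

In the centipede game of \cite{bas}, the moves are $a$ (across) and $d$ (down). The states are $a^k$ for $k \leq 5$ and $a^k d$ for $k \leq 4$. Player $1$ owns $\varepsilon$, $a^2$ and $a^4$. We give all other states, including the leaves, to player $2$. Let $p$ hold only at $ad$, the outcome in which player $1$ gets nothing. Put
$$\sigma := [\top \to a]^1 + [\top \to d]^1, \qquad \delta := (\sigma!d) \ens_1 \neg p .$$
All edges are $\delta$-edges except the three $d$-edges of player $1$, and $\theta_\delta$ fails only at $ad$. Hence $\delta$ fails exactly at $\varepsilon$, $a$ and $ad$.

Now evaluate $\neg\delta \wedge \dm{a}\dm{a}\delta$ at the root. Before computing any truth value, we know that the first $\delta$ is needed only at $\varepsilon$ and the second only at $aa$. Each modality contributes one bit, which says whether its edge exists. So the question is the value of the Boolean sentence $\neg\bot \wedge (\top \wedge (\top \wedge \top))$. Our algorithm applies this idea to all guards and goals at once, then solves reachability problems, and then applies it to the whole formula.

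The same game shows why a new axiom is needed. The restriction axiom of \cite{bas} has the instance
$$(\sigma!d)_1 : a \;\leftrightarrow\; \turn_1 \wedge \neg((\sigma)_1 : d) \wedge (\sigma)_1 : a .$$
As $\sigma(\varepsilon) = \{a,d\}$, the left side is true at the root and the right side is false.

Finally, histories let an event in the play trigger an update. At a state of player $1$, the specification $z(\chi) := [\chi \to a]^1 \cdot [\chi \to d]^1$ enables nothing if $\chi$ holds, and everything otherwise. So $(\sigma!d) + (\sigma \cdot z(\once q))$ tells her to follow $\sigma$, but to give up $d$ for good once $q$ has been observed. Likewise, $(\sigma \cdot z(\once q)) + (\sigma' \cdot z(\neg\once q))$ switches from $\sigma$ to $\sigma'$ at that moment.

\subsection{Completeness, Decidability, and Exact Complexity}

The axioms for RSL are the following.
\begin{itemize}
\item All instances of propositional tautologies
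\item $[a](\varphi \to \chi) \to ([a]\varphi \to [a]\chi)$ and $\dm{a}\varphi \leftrightarrow \neg[a]\neg\varphi$
\item $\dm{a}\varphi \to [a]\varphi$
\item $\xi \leftrightarrow u(\xi)$
\end{itemize}
The rules are modus ponens, generalization for each $[a]$, and the induction rule of SL in the following form.
\begin{itemize}
\item (Ind) From $\chi \to \theta_\delta \wedge \bigwedge_a (\gamma_{\delta,a} \to [a]\chi)$ infer $\chi \to \delta$.
\end{itemize}
For SL and $\mathrm{RSL}_d$ we use the same schemes in the respective language. For \RSLh{} we add the following.
\begin{itemize}
\item $\varphi \to [a]\bk{a}\varphi$ and $\neg\varphi \to [a]\neg\bk{a}\varphi$
\item $[a]\neg\bk{b}\varphi$ for $b \neq a$
\item $\bk{a}\varphi \to \bk{a}\top$
\item (Root) From $(\bigwedge_a \neg\bk{a}\top) \to \chi$ and $\chi \to \bigwedge_a [a]\chi$ infer $\chi$.
\end{itemize}
Finite games call for one more rule, which expresses backward induction.
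\begin{itemize}
\item (Fin) From $(\bigwedge_a [a]\chi) \to \chi$ infer $\chi$.
\end{itemize}

\begin{theorem}\label{complete}
For each of SL, RSL, $\mathrm{RSL}_d$ and \RSLh, the system without (Fin) proves exactly the valid formulas. With (Fin), it proves exactly the formulas valid in all finite models.
\end{theorem}

The proof is effective, and answers the decidability question of \cite{bas}.

\begin{theorem}\label{sat}
For each of these logics, satisfiability and satisfiability in a finite model are EXPTIME-complete. The upper bounds allow $\Sigma$ to be part of the input, and the lower bounds hold for $|\Sigma| = 2$.
\end{theorem}

We turn to model checking. The input is a set $\Sigma$, a model and a fully bracketed formula, in which $\bot$ and $\vee$ may appear unabbreviated. We ask whether the formula holds at the root. This loses nothing, since a prefix of modalities leads to any other state. The encoding of models is not fixed in \cite{bas}, so we consider four.
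\begin{itemize}
\item A \emph{term} writes a finite tree with nested brackets, one pair per state. Each opening bracket is followed by the incoming move, the owner and the true observables of its state.
\item An \emph{edge list} gives the labeled states and edges of a finite tree in any order.
\item An \emph{arena} is a finite graph, labeled and listed in the same way, with an initial vertex and at most one $a$-edge out of each vertex for each $a$. It presents its unfolding into a tree, which may be infinite.
\item A \emph{succinct arena} has vertex set $\{0,1\}^n$. A Boolean circuit computes the owner, observables and outgoing edges of a given vertex.
\end{itemize}
Recall that ALOGTIME is alternating logarithmic time, that L and NL are deterministic and nondeterministic logarithmic space, and that
$$\mathrm{ALOGTIME} \subseteq \mathrm{L} \subseteq \mathrm{NL} \subseteq \mathrm{P} \subseteq \mathrm{PSPACE}.$$
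Hardness for ALOGTIME and L is under first-order reductions. For the other classes it is under logspace reductions. Here is our main theorem.

\begin{theorem}\label{main}
For SL, for RSL, and for $\mathrm{RSL}_d$ with any fixed $d$, model checking is
\begin{enumerate}
\item ALOGTIME-complete on terms,
\item L-complete on edge lists,
\item NL-complete on arenas,
\item PSPACE-complete on succinct arenas.
\end{enumerate}
The lower bounds hold for $|\Sigma| = 2$. The first holds for a fixed model, and the other three hold for the fixed SL formula $\rho := \neg([\top \to b]^1 \ens_1 \neg p)$.
\end{theorem}

Since $\mathrm{NL} \neq \mathrm{PSPACE}$, the first three items improve the bound of \cite{bas} strictly, without any unproved assumption. Polynomial space, in turn, suffices for far more than RSL.

\begin{theorem}\label{history}
Model checking for \RSLh{} is P-complete on terms and on edge lists, and PSPACE-complete on arenas and on succinct arenas. The lower bounds hold for $|\Sigma| = 2$ and for formulas with no strategic subformulas.
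\end{theorem}

Thus move restrictions do not raise the complexity in any of the four settings, whereas the past operators alone take it from ALOGTIME to P on terms, and from NL to PSPACE on arenas.

\section{Related Work and Conclusion}\label{RL}

The closest work is Ba\c{s}kent's \cite{bas}, to which RSL, the centipede example and the questions answered here are due. Ramanujam and Simon introduced structured specifications and the induction rule, and proved completeness for their logic \cite{ram0}. They also proved a related dynamic logic decidable \cite{ram}. Ghosh, Konar and Ramanujam describe a doubly exponential decision procedure for a variant with simultaneous moves \cite{gkr}. None of these should be confused with the logics, also called strategy logic, that quantify over strategies.

The general-purpose alternative to our algorithm is propositional dynamic logic (PDL). The formula $\delta$ means $[(\bigcup_a \gamma_{\delta,a}?\,;a)^*]\theta_\delta$, so RSL translates into deterministic PDL. This gives polynomial-time model checking on arenas \cite{fl}. It also gives another route to the upper bound of Theorem~\ref{sat} for RSL over arbitrary trees \cite{bhp}. The general bounds for such logics do not give Theorem~\ref{main}. On graphs, model checking is P-complete for CTL with even a single temporal operator \cite{bey}, and also for van Eijck's PDL-based strategy logic \cite{eij} and the game-changing logic of Galimullin et al.\ \cite{gal}. On finite trees, Kuhtz places CTL in $\mathrm{AC}^2(\mathrm{logDCFL})$ \cite{kuh}. Our smaller bounds use two features of RSL together: moves are deterministic, and strategic formulas have bounded nesting.

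Several of our tools are borrowed. The evaluation of Boolean sentences is Buss's \cite{bus}, and M\"uller and Vollmer also combine it with a separate evaluation of modal leaves \cite{mv}. The sensitivity of complexity to the encoding of a tree is familiar from the work of Gottlob, Koch, Pichler and Segoufin, as is the idea of simulating a circuit one gate at a time by navigation in a tree \cite{gkps}. Theorems~\ref{complete} and~\ref{sat} adapt classical methods for PDL \cite{fl,pra,kp,bhp}. The bounds for \RSLh{} on arenas and for its satisfiability parallel those for CTL with linear past \cite{ls,kpv}, and summarizing a history by its past subformulas is a standard device in that area.

In conclusion, the complexity of SL and RSL is now known exactly, both for satisfiability and for model checking under four encodings of games. We have not classified the intermediate logics that add to RSL only responses, or only unbounded nesting.

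\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proposition \ref{unfold}]
The first six clauses restate the definition of $\sigma(s)$. In the seventh, the second disjunct holds at $s$ iff some prefix $tb$ of $s$ has $\lambda(t) = -i$ and $b \notin \pi(t)$. In that case the response enables all of $\Sigma$, and otherwise it enables $\sigma(s)$. The eighth clause holds because a path of $\delta$-edges is either empty or begins with a $\delta$-edge. The ninth holds because the proper prefixes of $ta$ are the prefixes of $t$. \qed
\end{proof}

\begin{proof}[Proposition \ref{closure}]
Here subformulas include those inside guards and goals. A member of $\Cl(\varphi)$ that has an unfolding is a subformula of $\varphi$, or a formula $(\sigma)_i : c$ with $\sigma$ occurring in $\varphi$, or the $\once$-formula that $u$ introduces for a response occurring in $\varphi$. There are polynomially many of these, and their unfoldings have polynomial length. Every other member is a subformula of such an unfolding, of $\varphi$, or of some $\dm{a}\top$ or $\bk{a}\top$.

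Measure size by counting constructors, so that $(\sigma)_i : c$ has size $|\sigma| + 1$ and $\sigma \ens_i \psi$ has size $|\sigma| + |\psi| + 1$. Give each formula the pair consisting of the size of its largest strategic subformula ($0$ if there is none) and its own size. Passing from a strategic formula to an ingredient lowers the first component. Passing from any other formula to an ingredient lowers the second and does not raise the first. So we may list $\Cl(\varphi)$ in the lexicographic order of these pairs. \qed
\end{proof}

\begin{proof}[Theorem \ref{complete}]
The unfolding axioms are sound by Proposition~\ref{unfold}, and the other axioms are immediate. The premise of (Ind) says that $\chi$ implies $\theta_\delta$ and is preserved along $\delta$-edges, so (Ind) is sound. The rule (Root) is induction on the length of a state. In a finite model, (Fin) is induction on the height of the subtree below a state.

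For completeness, fix a system and a formula $\varphi$, and write $\Cl$ for $\Cl(\varphi)$. We show that either $\vdash \neg\varphi$, or $\varphi$ has a model, which is finite if (Fin) is present.

\medskip\noindent\emph{Atoms.} An \emph{atom} is a set $A \subseteq \Cl$ that contains $\top$ and satisfies the following, for formulas in $\Cl$:
\begin{itemize}
\item $\neg\chi \in A$ iff $\chi \notin A$, and $\chi \wedge \chi' \in A$ iff $\chi, \chi' \in A$;
\item $\xi \in A$ iff $u(\xi) \in A$;
\item $\dm{a}\chi \in A$ implies $\dm{a}\top \in A$, and $\bk{a}\chi \in A$ implies $\bk{a}\top \in A$.
\end{itemize}
An atom is \emph{initial} if it contains no $\bk{a}\top$. Let $\widehat{A}$ be the conjunction of the members of $A$ and the negations of the members of $\Cl - A$. For a set $X$ of atoms, let $\widehat{X} := \bigvee_{A \in X} \widehat{A}$. The axioms refute $\widehat{A}$ whenever $A \subseteq \Cl$ is not an atom. Hence $\vdash \widehat{X_0}$, where $X_0$ is the set of all atoms.

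Write $A \to_a B$ if $\dm{a}\top \in A$ and
\begin{enumerate}
\item[(i)] for all $\dm{a}\chi \in \Cl$, we have $\dm{a}\chi \in A$ iff $\chi \in B$;
\item[(ii)] for all $\bk{b}\chi \in \Cl$, we have $\bk{b}\chi \in B$ iff $b = a$ and $\chi \in A$.
\end{enumerate}
We claim that
\begin{equation}\label{noedge}
\text{if } A \to_a B \text{ fails, then } \vdash \widehat{A} \to [a]\neg\widehat{B}.
\end{equation}
If $\dm{a}\top \notin A$, then $\vdash \widehat{A} \to [a]\bot$. For (i), note that $\widehat{A}$ provably implies $[a]\chi$ when $\dm{a}\chi \in A$, and $[a]\neg\chi$ when $\dm{a}\chi \notin A$. For (ii), the past axioms show that $\widehat{A}$ provably implies $[a]\bk{b}\chi$ when $b = a$ and $\chi \in A$, and $[a]\neg\bk{b}\chi$ otherwise. This proves (\ref{noedge}). By generalization, it follows that
\begin{equation}\label{next}
\text{if } \vdash \widehat{X}, \text{ then } \vdash \widehat{A} \to [a]\bigvee\{\widehat{B} : B \in X,\ A \to_a B\}.
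\end{equation}

\medskip\noindent\emph{Elimination.} Call $A \to_a B$ a \emph{$\delta$-step} if $\gamma_{\delta,a} \in A$. Start with $X = X_0$, and remove an atom $A$ from $X$ as long as one of the following applies.
\begin{description}
\item[(E1)] For some $a$, we have $\dm{a}\top \in A$, but no $B \in X$ has $A \to_a B$.
\item[(E2)] For some $\delta \in \Cl - A$, all atoms reachable from $A$ by zero or more $\delta$-steps within $X$ contain $\theta_\delta$.
\item[(E3)] $A$ is not reachable within $X$ from an initial atom of $X$.
\item[(E4)] The system includes (Fin), and $A \notin W$. Here $W$ is the least subset of $X$ that contains $B \in X$ whenever, for each $a$ with $\dm{a}\top \in B$, some $B' \in W$ has $B \to_a B'$.
\end{description}
We show that $\vdash \widehat{X}$ is preserved, by deriving $\neg\widehat{A}$ in each case.

For (E1), (\ref{next}) gives $\vdash \widehat{A} \to [a]\bot$, while $\vdash \widehat{A} \to \dm{a}\top$.

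For (E2), let $Y$ be the set of reachable atoms in question, and let $B \in Y$. Then $\vdash \widehat{B} \to \theta_\delta$. For each $a$, either $\gamma_{\delta,a} \notin B$ and $\vdash \widehat{B} \to \neg\gamma_{\delta,a}$, or else $\vdash \widehat{B} \to [a]\widehat{Y}$ by (\ref{next}). So (Ind) gives $\vdash \widehat{Y} \to \delta$. As $A \in Y$ and $\delta \notin A$, we get $\vdash \neg\widehat{A}$.

Case (E3) arises only in \RSLh, since otherwise all atoms are initial. Let $Y$ be the set of atoms reachable within $X$ from initial atoms of $X$. From $\vdash \widehat{X}$ we get $\vdash (\bigwedge_a \neg\bk{a}\top) \to \widehat{Y}$, and (\ref{next}) gives $\vdash \widehat{Y} \to \bigwedge_a [a]\widehat{Y}$. So $\vdash \widehat{Y}$ by (Root). Distinct atoms exclude each other propositionally, so $\vdash \neg\widehat{A}$.

For (E4), each $B \in X - W$ contains some $\dm{a}\top$ for which no $B' \in W$ has $B \to_a B'$. By (\ref{noedge}), $\vdash \widehat{B} \to [a]\neg\widehat{W}$, and so $\vdash \widehat{B} \to \neg[a]\widehat{W}$. Together with $\vdash \widehat{X}$, this gives $\vdash (\bigwedge_a [a]\widehat{W}) \to \widehat{W}$. So $\vdash \widehat{W}$ by (Fin), and $\vdash \neg\widehat{A}$.

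From now on, $X$ is the final set. If none of its atoms contains $\varphi$, then $\vdash \neg\varphi$. So suppose that $\varphi \in A \in X$.

\medskip\noindent\emph{Building a tree.} We construct a tree $S$ and a labeling $f : S \to X$, with $A$ in its range, such that:
\begin{description}
\item[(T1)] $f(\varepsilon)$ is initial.
\item[(T2)] For $s \in S$, we have $sa \in S$ iff $\dm{a}\top \in f(s)$, and in that case $f(s) \to_a f(sa)$.
\item[(T3)] If $\delta \in \Cl - f(s)$, then a path of $\delta$-steps in the tree leads from $s$ to some $t$ with $\theta_\delta \notin f(t)$.
\end{description}
The unfolding of $\delta$ and condition (i) give two facts about a node $s$ at which (T2) holds.
\begin{enumerate}
\item[(a)] If $\delta \in f(s)$, then $\theta_\delta \in f(s)$, and $\delta \in f(sa)$ whenever $sa \in S$ and $\gamma_{\delta,a} \in f(s)$.
\item[(b)] If $\delta \notin f(s)$ and $\theta_\delta \in f(s)$, then for some $a$ both $\gamma_{\delta,a}$ and $\dm{a}\neg\delta$ are in $f(s)$. Hence $sa \in S$ and $\delta \notin f(sa)$.
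\end{enumerate}
Begin with a path from an initial atom to $A$, which exists because (E3) does not apply.

Suppose first that (Fin) is present. Then $X = W$. By induction on the generation of $W$, each atom of $X$ labels the root of a finite tree satisfying (T2). Use such trees to supply the missing children of the nodes on the path. The result is finite and satisfies (T1) and (T2). It satisfies (T3) because repeated application of (b) must stop.

Without (Fin), we grow the tree in rounds. To \emph{close} a node is to add the children that (T2) requires and that it lacks. This is possible because (E1) does not apply. The added children are \emph{open} leaves. First close all nodes on the path. In a \emph{round for $\delta$}, treat each leaf $s$ that is open at the start of the round as follows. If $\delta \notin f(s)$, attach below $s$ a possibly empty chain of $\delta$-steps ending in an atom without $\theta_\delta$; it exists because (E2) does not apply. In either case, close $s$ and all nodes of the chain, if there is one. Perform rounds forever, cycling through the formulas $\delta \in \Cl$. If there are none, each round just closes the open leaves.

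Every stage is finite, and the union satisfies (T1) and (T2). For (T3), let $\delta \notin f(s)$, and consider the finite tree at the start of a round for $\delta$ that comes after the creation of $s$. Applying (b) at closed nodes, we follow $\delta$-steps from $s$ either to a node without $\theta_\delta$, or to an open leaf without $\delta$. In the second case, this round supplies the rest of the path.

\medskip\noindent\emph{Truth.} Put $V(s) = P \cap f(s)$, and $\lambda(s) = 1$ iff $\turn_1 \in f(s)$. We show that $M, s \models \chi$ iff $\chi \in f(s)$, for all $s \in S$ and $\chi \in \Cl$, by induction along the list of Proposition~\ref{closure}.

The atomic and Boolean cases are immediate, and the case of $(\sigma)_i : c$ follows from Proposition~\ref{unfold}. For $\dm{a}\chi$, use (i) if $sa \in S$. Otherwise $\dm{a}\top \notin f(s)$, and both sides are false. For $\bk{a}\chi$, use (T1) at the root and (ii) elsewhere. By its unfolding, (T1) and (ii), the formula $\once\chi$ is in $f(s)$ iff $\chi \in f(s)$ or $s$ has a parent $t$ with $\once\chi \in f(t)$. Hence it is in $f(s)$ iff $\chi \in f(t)$ for some prefix $t$ of $s$, as required. For $\delta$, the induction hypothesis covers $\theta_\delta$ and identifies the $\delta$-steps in the tree with the $\delta$-edges. So $\delta \in f(s)$ implies $M,s \models \delta$ by (a), and $\delta \notin f(s)$ implies $M,s \not\models \delta$ by (T3).

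Thus $\varphi$ holds at the node labeled $A$. \qed
\end{proof}

\begin{proof}[Theorem \ref{sat}]
By soundness and the preceding proof, $\varphi$ is satisfiable iff an atom containing it survives (E1)--(E3). It has a finite model iff such an atom survives (E1)--(E4). There are at most $2^{|\Cl(\varphi)|}$ atoms, and the elimination takes time polynomial in this number. Proposition~\ref{closure} gives the upper bounds.

For the lower bounds, recall that EXPTIME equals alternating polynomial space \cite{cks}. Take an alternating polynomial-space machine all of whose computations halt, and in which each non-halting configuration has two successors, named $a$ and $b$. Given an input, encode configurations by truth assignments to polynomially many $p_1, \dots, p_m \in P^1$. In logarithmic space we can write propositional formulas $\mathit{init}$, $\mathit{ex}$, $\mathit{un}$ and $\mathit{acc}$ that describe the initial, the existential, the universal and the halting accepting configurations, and formulas $N_{c,j}$ that give bit $j$ of the $c$-successor. Let $\psi \in BF(P^1)$ be the conjunction of
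$$\mathit{acc} \vee \big(\mathit{ex} \wedge (\dm{a}\top \vee \dm{b}\top)\big) \vee \big(\mathit{un} \wedge \dm{a}\top \wedge \dm{b}\top\big)$$
and
$$(\mathit{ex} \vee \mathit{un}) \to \bigwedge_{c \in \{a,b\}} \bigwedge_{j \leq m} \big((N_{c,j} \to [c]p_j) \wedge (\neg N_{c,j} \to [c]\neg p_j)\big).$$
Consider the SL formula $\mathit{init} \wedge ([\bot \to a]^1 \ens_1 \psi)$. An accepting computation tree, with all states given to player $2$, is a finite model of it. Conversely, suppose that it holds at a state $s$ of any model. Since $[\bot \to a]^1$ enables every move, $\psi$ holds at $s$ and at all its descendants. By induction on the remaining running time, the machine accepts from every reachable configuration that is encoded at one of these states. In particular, it accepts from the initial one. \qed
\end{proof}

\begin{proof}[Theorem \ref{main}]
It suffices to prove the upper bounds for $\mathrm{RSL}_d$ and the lower bounds for SL. The fourth upper bound is a special case of Theorem~\ref{history}, whose proof is independent of this one.

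Without past operators and responses, truth at a state depends only on the subtree below it. So on an arena we may evaluate formulas at vertices, and we use the word \emph{vertex} for trees as well. To \emph{tabulate} a formula is to compute its value at every vertex. For a word $w$, let $s \cdot w$ be the vertex reached from $s$ along $w$, if there is one. We use three operations.
\begin{description}
\item[Value:] evaluate a fully bracketed Boolean formula without variables. This problem is ALOGTIME-complete \cite{bus}.
\item[Walk:] given $s$, $t$ and $w$, decide whether $s \cdot w = t$.
\item[Reach:] given $s$, $t$ and a set $E$ of edges, decide whether $t$ is reachable from $s$ within $E$.
\end{description}
We also need \emph{string operations}: matching brackets, selecting and comparing substrings, looking up table entries, and concatenating polynomially many strings. These are definable in first-order logic with counting, since bracket depths and positions in a concatenation are counts. Hence they are in uniform $\mathrm{TC}^0$, which is contained in ALOGTIME \cite{bis}. A \emph{stage} consists of polynomially many independent instances of one of the operations above, each of polynomial size. We show that $O(d)$ stages suffice.

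\medskip\noindent\emph{Step 1: removing all modalities at once.} Let $\chi$ be a formula whose maximal strategic subformulas have been tabulated. Regard these, and the atomic formulas outside them, as the leaves of $\chi$. For a subformula occurrence $o$ that is not properly inside a leaf, let $w(o)$ list the moves of the modalities that have $o$ in their scope, outermost first. For a vertex $s$, obtain a Boolean sentence $\chi^s$ from $\chi$ by making the following replacements simultaneously.
\begin{itemize}
\item Replace a leaf $o$ by its value at $s \cdot w(o)$, or by $\bot$ if that vertex does not exist.
\item In an occurrence $o$ of $(\dm{a}\chi')$, replace the symbol $\dm{a}$ by ``$\top\,\wedge$'' if $s \cdot w(o)a$ exists, and by ``$\bot\,\wedge$'' otherwise.
\end{itemize}
We claim that, whenever $s \cdot w(o)$ exists, the sentence obtained from $o$ has the value of $o$ at $s \cdot w(o)$. We use induction on $o$. Leaves are immediate, and Boolean connectives do not change $w(o)$. Let $o$ be $(\dm{a}\chi')$. If $s \cdot w(o)a$ does not exist, both values are false. If it does, both equal the value of $\chi'$ at that vertex, by the induction hypothesis.

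Taking $o = \chi$, we see that $\chi^s$ is true iff $\chi$ holds at $s$. The words $w(o)$ are found by string operations, the vertices by Walk, the sentences by string operations, and their values by Value. So any polynomial number of such formulas $\chi$ can be tabulated in a constant number of stages, whatever their modal depth.

\medskip\noindent\emph{Step 2: specifications.} For a specification $\sigma$ of player $i$ and a move $c$, obtain a formula $e(\sigma,c)$ by rewriting the symbols of $\sigma$ outside its guards.
\begin{itemize}
\item Replace $[\psi \to a]^i$ by $((\neg(\turn_i \wedge \psi)) \vee \kappa)$, where $\kappa$ is $(\dm{a}\top)$ if $c = a$, and $\bot$ otherwise.
\item Replace $+$ by $\vee$, and $\cdot$ by $\wedge$.
\item Replace ``$!a$'' by ``$\wedge\,\bot$'' if $c = a$, and by ``$\wedge\,\top$'' otherwise.
\end{itemize}
This takes a constant number of string operations and copies each guard once. By Proposition~\ref{unfold} and induction on $\sigma$, the formula $e(\sigma,c)$ is equivalent to $(\sigma)_i : c$.

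\medskip\noindent\emph{Step 3: the algorithm.} For $r = 1, \dots, d$, treat in parallel all strategic subformulas of the input $\varphi$ that have nesting depth $r$. Those properly inside them have smaller depth, and have already been tabulated.
\begin{enumerate}
\item For the specification $\sigma$ of each such subformula and each move $c$, tabulate $(\sigma)_i : c$ by applying Step 1 to $e(\sigma,c)$.
\item For each such subformula of the form $\delta$, tabulate $\theta_\delta$ and all $\gamma_{\delta,a}$ by Step 1. This gives the set of $\delta$-edges.
\item Apply Reach to this set and all pairs of vertices. Mark $\delta$ true at $s$ iff no vertex falsifying $\theta_\delta$ is reachable from $s$.
\end{enumerate}
Finally, apply Step 1 to $\varphi$. Since $d$ is fixed, the total number of stages is constant.

\medskip\noindent\emph{Step 4: the cost of a stage.} In a term, the depth of a state is a difference of two bracket counts, and $s \preceq t$ (that is, $s$ is an ancestor of $t$ or equal to it) iff the bracketed interval of $s$ contains that of $t$. Reach holds iff $s \preceq t$ and, for all $v$ with $s \prec v \preceq t$, the edge into $v$ is in $E$. Walk holds iff $s \preceq t$, their depths differ by $|w|$, and the move into each such $v$ is letter number $\mathrm{depth}(v) - \mathrm{depth}(s)$ of $w$. Both conditions are first-order with counting. So every stage is computed by uniform $\mathrm{NC}^1$ circuits. These are closed under composition, and so the problem is in uniform $\mathrm{NC}^1$, which equals ALOGTIME \cite{bis}.

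In an edge list or an arena, Walk is in L: keep the current vertex and a position in $w$. In an edge list, Reach is in L too: climb from $t$ along edges of $E$ until $s$ is met or no such edge is left. A constant number of logspace computations compose in logarithmic space, which gives the second bound. In an arena, Reach is in NL. So the problem is in $\mathrm{L}^{\mathrm{NL}}$, which equals NL because NL is closed under complement \cite{imm,sze}.

\medskip\noindent\emph{Lower bounds.} Boolean sentences are SL formulas. So Value is a special case of model checking on a fixed one-state model.

For edge lists, we use the following problem, which is L-complete under first-order reductions \cite{ete}: given a directed path by its successor relation, and distinct vertices $x$ and $y$, does $x$ precede $y$? Label the edges of the path by $a$, and attach a new leaf to $y$ by a $b$-edge. Give $y$ to player $1$ and all other vertices to player $2$, and let $p$ hold only at $x$. Under $[\top \to b]^1$, the vertices reachable from the root are those up to $y$, together with the new leaf. Player $1$ has an enabled move at $y$. So $\rho$ holds at the root iff $x$ precedes $y$.

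If all vertices belong to player $2$, then $\rho$ says that a vertex satisfying $p$ is reachable. Reachability in directed graphs of out-degree at most two is NL-hard, which gives the third lower bound. For the fourth, take the configuration graph of a deterministic polynomial-space machine, with $p$ true at the accepting configurations. A circuit for this graph can be written in logarithmic space. \qed
\end{proof}

\begin{proof}[Theorem \ref{history}]
\emph{Trees: upper bound.} Tabulate the members of $\Cl(\varphi)$ in the order of Proposition~\ref{closure}. Each table is computed in polynomial time from those of the ingredients, directly from the semantics.

\medskip\noindent\emph{Trees: lower bound.} We reduce from the evaluation of monotone circuits, which is P-complete \cite{gol}. Let the gates, including the inputs, be $1, \dots, n$ in topological order, with output $n \geq 2$. Put $h = \lceil \log_2 n \rceil$, and let $w_1, \dots, w_n$ be the first $n$ words in $\{a,b\}^h$. The tree consists of all words of length at most $2h$, so it has $O(n^2)$ states. All belong to player $2$. Let $g$ hold exactly at depth $h$. For each $k$, let $m_k$ hold exactly at $w_k$ and at the leaves.

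For $w = c_1 \cdots c_h$, write $\dm{w}$ for $\dm{c_1} \cdots \dm{c_h}$ and $\bk{w}$ for $\bk{c_h} \cdots \bk{c_1}$. Define
\begin{align*}
\mathrm{Or}_{k,l}(\chi) &:= \dm{w_k}\once\big(m_k \wedge \bk{w_k}\dm{w_l}\once(g \wedge \chi)\big),\\
\mathrm{And}_{k,l}(\chi) &:= \neg\mathrm{Or}_{k,l}(\neg\chi).
\end{align*}
Evaluate $\mathrm{Or}_{k,l}(\chi)$ at $w_j$. We first move to the leaf $w_j w_k$. Its prefixes satisfying $m_k$ are the leaf itself and, exactly when $j = k$, also $w_k$. From the leaf we go back to $w_j$, forward to $w_j w_l$, and back to $w_j$, where $\chi$ is tested. From $w_k$ we go back to $\varepsilon$ and forward to $w_l$, where $\chi$ is tested. So $\mathrm{Or}_{k,l}(\chi)$ agrees with $\chi$ at every $w_j$ with $j \neq k$, and its value at $w_k$ is the disjunction of the values of $\chi$ at $w_k$ and $w_l$. The same holds for $\mathrm{And}_{k,l}$ with conjunction.

Let $p$ hold at $w_k$ iff gate $k$ is a true input or an and-gate. Start from the formula $p$. For $k = 1, \dots, n$ in order, and for each wire from a gate $l$ into $k$, apply $\mathrm{Or}_{k,l}$ or $\mathrm{And}_{k,l}$ according to the type of $k$. By induction, once gate $k$ has been treated, the current formula has the value of gate $j$ at $w_j$ for $j \leq k$, and the value of $p$ at $w_j$ for $j > k$. So, if $\chi$ is the final formula, the circuit outputs true iff $\dm{w_n}\chi$ holds at the root. Each operator uses its argument once. Hence the formula has polynomial length, and both it and the tree, in either encoding, can be written in logarithmic space.

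\medskip\noindent\emph{Arenas: upper bound.} It suffices to treat succinct arenas. List $\Cl(\varphi)$ as $\varphi_1, \dots, \varphi_m$, with ingredients first. The \emph{$k$-summary} of a state $s$ consists of the vertex at which $s$ ends, and one bit for each $\varphi_j$ with $j \leq k$ that begins with a past operator. For $\bk{b}\chi$, the bit is its value at $s$. For $\once\chi$, it says whether $\chi$ holds at a proper prefix of $s$. Summaries have polynomial length, and a $k$-summary contains the $l$-summary for every $l \leq k$. At the root, all bits are $0$.

By induction on $k$, we define procedures $\mathrm{Next}_k$ and $\mathrm{Val}_k$. They halt on every string that has the format of a $k$-summary. If $x$ is the $k$-summary of a state $s$, then $\mathrm{Next}_k(x,a)$ returns the $k$-summary of $sa$ or reports that $sa \notin S$, and $\mathrm{Val}_k(x)$ returns the value of $\varphi_k$ at $s$. Arguments are truncated as needed.

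The procedure $\mathrm{Next}_k(x,a)$ obtains the next vertex from the circuit. The new bit for $\bk{b}\varphi_l$ is $1$ iff $b = a$ and $\mathrm{Val}_l(x)$ is true. The new bit for $\once\varphi_l$ is the disjunction of the old bit and $\mathrm{Val}_l(x)$. In both cases $l < k$.

The procedure $\mathrm{Val}_k(x)$ depends on the form of $\varphi_k$.
\begin{itemize}
\item Atomic formulas are read from the circuit. Boolean combinations and formulas $(\sigma)_i : c$ are evaluated through their ingredients at $x$.
\item For $\dm{a}\varphi_l$, return false if there is no $a$-edge, and $\mathrm{Val}_l(\mathrm{Next}_k(x,a))$ otherwise.
\item For $\bk{b}\varphi_l$, return its bit. For $\once\varphi_l$, return the disjunction of its bit and $\mathrm{Val}_l(x)$.
\item For $\delta$, consider the graph on strings in the format of $k$-summaries that has an edge from $y$ to $\mathrm{Next}_k(y,a)$ whenever the latter exists and the procedure for $\gamma_{\delta,a}$ accepts $y$. Return true iff the procedure for $\theta_\delta$ accepts every $y$ reachable from $x$.
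\end{itemize}
In the last case, induction on the length of paths shows that the strings reachable from the summary of $s$ are exactly the summaries of the states reachable from $s$ by $\delta$-edges. So the answer is correct. The other cases are immediate.

The graph has exponentially many nodes. By Savitch's method \cite{sav}, reachability in it is decided in polynomial space plus the space for one edge test. Thus $\mathrm{Val}_k$ uses a fixed polynomial amount of space besides that of one call to some $\mathrm{Val}_l$ with $l < k$. At most $m$ such calls are active at once, so the total space is polynomial.

\medskip\noindent\emph{Arenas: lower bound.} We reduce from the truth of a quantified Boolean sentence $Q_1 x_1 \cdots Q_n x_n\, \beta$. The arena has vertices $f_1, \dots, f_{n+1}$ and $t_1, \dots, t_n$, all owned by player $2$, and starts at $f_1$. For $j \leq n$, there is an $a$-edge from $f_j$ to $t_j$, and there are $b$-edges from both $f_j$ and $t_j$ to $f_{j+1}$. Let $q_j$ hold exactly at $f_j$ and $t_j$, and let $p_j$ hold exactly at $t_j$. A state ending at $f_j$ encodes an assignment to $x_1, \dots, x_{j-1}$, in which $x_l$ is true iff $\once p_l$ holds.

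Write $\forall$ as $\neg\exists\neg$. Translate $x_j$ as $\once p_j$, and $\exists x_j\, \chi$ as $\dm{a}\once(q_j \wedge \dm{b}\chi')$, where $\chi'$ is the translation of $\chi$. If $s$ ends at $f_j$, the prefixes of $sa$ that satisfy $q_j$ are exactly $s$ and $sa$. So the translation of $\exists x_j\, \chi$ holds at $s$ iff $\chi'$ holds at $sb$ or at $sab$, and these two states extend the assignment by the two values of $x_j$. By induction, the translated sentence holds at the root iff the original is true. An arena can be converted into a succinct arena in logarithmic space, so both problems are PSPACE-hard. \qed
\end{proof}

\end{document}
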